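\documentclass[10pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Gd}{\mathbb{G}_{\mathrm{div}}}
\newcommand{\Vd}{\mathbb{V}_{\mathrm{div}}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
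\newcommand{\bz}{\mathbf{z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[HJB equations for the Cahn--Hilliard--Navier--Stokes system]{Viscosity solutions of Hamilton--Jacobi--Bellman equations for the planar Cahn--Hilliard--Navier--Stokes system with singular potentials, variable coefficients and unbounded controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study optimal control of the local Cahn--Hilliard--Navier--Stokes system with matched densities in a smooth bounded planar domain. The viscosity and the mobility are regular, non-degenerate functions of the concentration. The potential is lower semicontinuous, semiconvex and bounded below, so the logarithmic and double obstacle potentials are allowed. Viscosity solutions of the Hamilton--Jacobi--Bellman equation are defined by test functions that depend on finitely many modes and on the total energy. We prove a comparison principle for weakly semicontinuous sub- and supersolutions. It needs no growth condition for a class of Hamiltonians that are uniformly continuous in the gradient, and only a lower bound on the supersolution for a class of quadratic Hamiltonians. For running costs that are uniformly continuous on sets of bounded energy, the value function is the unique viscosity solution when the controls are bounded. For unbounded controls with coercive costs, it is the unique solution bounded from below. The terminal cost has to be continuous in the energy topology, but need not be weakly continuous.
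\end{abstract}

\keywords{Cahn--Hilliard--Navier--Stokes system, singular potential, optimal control, dynamic programming, viscosity solution, comparison principle}
\subjclass[2020]{35F21, 35Q35, 49L20, 49L25, 76D55}
\maketitle

\section{Introduction}

Diffuse interface models describe a mixture of two fluids by its mean velocity $\bu$ and by the difference $\varphi$ of the two concentrations. For incompressible fluids of equal density the standard model is model H of Hohenberg and Halperin \cite{HH}, also called the local Cahn--Hilliard--Navier--Stokes (CHNS) system. In a bounded, connected, smooth domain $\Omega\subset\R^2$ it reads
\begin{equation}\label{sys}
\begin{aligned}
\varphi_t+\bu\cdot\nabla\varphi&=\dv(m(\varphi)\nabla\mu),& \mu&=-\Delta\varphi+F'(\varphi),\\
\bu_t+(\bu\cdot\nabla)\bu-\dv(2\nu(\varphi)D\bu)+\nabla\pi&=\mu\nabla\varphi+\U,&\dv\bu&=0,
\end{aligned}
\end{equation}
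with $\bu=0$ and $\partial_\bn\varphi=\partial_\bn\mu=0$ on $\partial\Omega$. Here $D\bu$ is the symmetric gradient, $m$ is the mobility, $\nu$ is the viscosity, and the volume force $\U$ is the control. The potential that comes from thermodynamics is the logarithmic one,
\[
F(s)=\frac{\theta_1}{2}\big[(1+s)\log(1+s)+(1-s)\log(1-s)\big]+\frac{\theta_2}{2}(1-s^2)\quad(|s|\le1),\qquad F(s)=+\infty\quad(|s|>1),
\]
where $0<\theta_1<\theta_2$. For $\theta_1=0$ it becomes the double obstacle potential, and the equation for $\mu$ becomes an inclusion. Polynomial substitutes are easier to handle, but they do not keep $\varphi$ in $[-1,1]$.

Weak solutions of \eqref{sys} were constructed by Boyer \cite{Boyer} and Abels \cite{Abels}. Giorgini, Miranville and Temam \cite{GMT} proved their uniqueness in two dimensions for the logarithmic potential, variable viscosity and constant mobility. For the planar Cahn--Hilliard equation with non-degenerate variable mobility, uniqueness is due to Conti, Galimberti, Gatti and Giorgini \cite{CGGG}, who use a state dependent dual norm of Barrett and Blowey \cite{BB}. Most work on the control of \eqref{sys} concerns optimality conditions; see \cite{DG} for a recent contribution that includes singular potentials.

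Dynamic programming leads instead to a Hamilton--Jacobi--Bellman (HJB) equation in infinitely many variables, to be understood in the viscosity sense of Crandall and Lions \cite{CL}. Equations with a monotone or subdifferential drift were studied by Tataru \cite{Tataru} and Ishii \cite{Ishii}. The planar Navier--Stokes equations were treated by Gozzi, Sritharan and \'Swi\k{e}ch \cite{GSS1,GSS2} and by Shimano \cite{Shimano}, and their damped version on the torus by Gautam and Mohan \cite{GM}. Comparison principles for controlled gradient flows and related dynamics, based on penalization by an energy or an entropy, appear in \cite{FK,FS,CKT,BLS}. Jiang and Keller \cite{JK} consider path-dependent equations for locally monotone operators that are everywhere defined and of polynomial growth, which excludes singular potentials.

The work closest to the present one is that of Dharmatti and Perisetti \cite{DP}. They characterize the value function for \eqref{sys} as the unique viscosity solution of polynomial growth. They assume that $F$ is a regular potential of polynomial growth, that $m$ and $\nu$ are constant, and that the controls lie in a ball. Their terminal cost is Lipschitz continuous, on bounded sets, in a norm weaker than the energy norm, which rules out the usual cost $\|\bu(T)-\bu_T\|_{L^2}^2$. We know of no such characterization for \eqref{sys} with a singular potential or with variable coefficients.

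Our aim is to remove these restrictions together. Theorems \ref{thm:exist} and \ref{thm:unique} identify the value function as the unique viscosity solution in the following setting.
\begin{itemize}
\item The potential is any lower semicontinuous semiconvex function $F:\R\to[0,\infty]$ that is finite near the conserved mean of $\varphi$.
\item The coefficients $m\in C^2$ and $\nu\in C^1$ are bounded together with these derivatives, and are bounded away from zero.
\item The control set is any closed set. If it is unbounded, the running cost must be quadratically coercive in the control and the terminal cost bounded below.
\item The running cost is uniformly continuous in time and state on sets of bounded energy. The terminal cost is bounded on such sets and continuous in the energy topology. The terminal condition is imposed only along sequences that converge in that topology.
\item For bounded controls, uniqueness holds without any growth condition. For unbounded controls, it holds among functions bounded from below.
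\end{itemize}
The comparison principle behind this, Theorem \ref{thm:comp}, does not require the Hamiltonian to be concave. The potentials, costs and Hamiltonians of \cite{DP} satisfy our assumptions. As in \cite{DP}, sub- and supersolutions are weakly semicontinuous. The notion of solution is not the same, however. Our test functions contain the physical energy where those of \cite{DP} contain powers of Hilbert norms, because these norms do not control a singular potential.

The main difficulty is the choice of the function that doubles the variables. For a singular potential, the only information on the difference of two chemical potentials is monotonicity. This leads to the distance of \cite{BB,CGGG}, whose gradient is too rough for a test function. Moreover, as in \cite{GMT}, the variable viscosity causes a logarithmic loss. Proposition \ref{prop:key} combines the estimates of those papers into one inequality between pairs of states. It also shows that the inequality survives projection onto finitely many modes, with an error that is small relative to the dissipation. The logarithm is then absorbed by a suitable choice of the penalization parameter; conditions of Osgood type are familiar from the finite dimensional theory \cite{CIL}. The use of the energy as a test function follows \cite{Ishii,FK,FS}, the averaging argument for existence follows \cite{GSS2,DP}, and the rescaling of subsolutions for quadratic Hamiltonians is a device used in \cite{DL,FK}.

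Section \ref{sec:setting} contains the functional setting, the basic inequality and the well-posedness of the state equation. Section \ref{sec:dpp} treats the continuity of the value function and the dynamic programming principle. In Section \ref{sec:hjb} we show that the value function is a viscosity solution. Comparison and uniqueness are proved in Section \ref{sec:uniq}.

\section{Mathematical setting}\label{sec:setting}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$. Let $\Gd$ and $\Vd$ be the closures in $L^2$ and $H^1_0$ of the smooth, compactly supported, divergence free fields, and let $A$ be the Stokes operator. The mean of $\varphi$ is conserved. We fix it, and after translating $F$, $m$ and $\nu$ we may take it to be zero. Let $L^2_0$ be the space of $L^2$ functions with zero mean, let $V=H^1(\Omega)\cap L^2_0$, and let $B_N=-\Delta$ be the Neumann Laplacian on $L_0^2$. We use the spaces
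\[
\HH=V\times\Gd,\quad\|(\rho,\bv)\|_\HH^2=\|\nabla\rho\|^2+\|\bv\|^2,\qquad
\WW=V\times\Vd,\quad|(p,\bq)|^2=\|\nabla p\|^2+\|\nabla\bq\|^2 .
\]
The pairing $\langle\cdot,\cdot\rangle$ of $\WW'$ with $\WW$ extends the $L^2$ product. The norms of $\WW'$, $V'$ and $\Vd'$ are all denoted by $|\cdot|_*$. Let $P_n$ be the projection onto the first $n$ eigenfunctions of $B_N$ in the first component and of $A$ in the second. It is orthogonal in $\WW'$, $\HH$ and $\WW$, and it is bounded on $D(B_N)$ uniformly in $n$. Its range $\WW_n$ consists of functions that are smooth on $\overline\Omega$.

We use the $W^{2,k}$ regularity of the Neumann problem, the $H^2$ regularity of the Stokes problem, and the identity $2\|D\bv\|^2=\|\nabla\bv\|^2$ on $\Vd$. We also use $\|f\|^2\le|f|_*\|\nabla f\|$ on $V$ and on $\Vd$, and the inequalities
\begin{equation}\label{GN}
\|f\|_{L^k}\le C\sqrt k\,\|f\|^{2/k}\|f\|_{H^1}^{1-2/k}\quad(2\le k<\infty),\qquad \|f\|_{L^2(\partial\Omega)}^2\le C\|f\|\|f\|_{H^1},
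\end{equation}
where $C$ depends only on $\Omega$; for the first one see \cite{Ozawa} or \cite[(2.1)]{CGGG}. A \emph{modulus} is a continuous, nondecreasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. For every $\sigma>0$ it satisfies $\omega(r)\le\sigma+C_\sigma r$ with some constant $C_\sigma$.

The following assumptions hold throughout the paper.
\begin{itemize}
\item[(\textbf{A1})] $F:\R\to[0,\infty]$ is lower semicontinuous and finite near $0$, and $\widehat F(s)=F(s)+\frac\kappa2s^2$ is convex for some $\kappa>0$.
\item[(\textbf{A2})] $m\in C^2(\R)$ and $\nu\in C^1(\R)$, the functions $m,m',m'',\nu,\nu'$ are bounded, and $m,\nu\ge c_0>0$.
\end{itemize}

For $x=(\rho,\bv)\in\HH$ put
\[
J(\rho)=\frac12\|\nabla\rho\|^2+\int_\Omega F(\rho),\qquad E(x)=1+J(\rho)+\frac12\|\bv\|^2 .
\]
The state space is $\cX=\{x\in\HH:E(x)<\infty\}$. Each set $\cX_K=\{E\le K\}$ is compact in $\WW'$, and on it the topology of $\WW'$ is the weak topology of $\HH$. Given an interval $I$, we call a function on $I\times\cX$ \emph{weakly (semi)continuous} if it is (semi)continuous for this topology on each $I\times\cX_K$.

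We say that $x_j\to x$ \emph{in energy} if $|x_j-x|_*+|E(x_j)-E(x)|\to0$. Each term of $E$ is weakly lower semicontinuous, so this implies $\|x_j-x\|_\HH\to0$. For polynomial, logarithmic and double obstacle potentials the two convergences are equivalent on $\cX$.

If $J(\rho)<\infty$, let $\cM(\rho)$ be the set of all $\mu\in V$ such that
\begin{equation}\label{VI}
J(\zeta)\ge J(\rho)+(\mu,\zeta-\rho)-\frac\kappa2\|\zeta-\rho\|^2\qquad\text{for all }\zeta\in V .
\end{equation}
Equivalently, $\mu+\kappa\rho$ is an $L_0^2$ subgradient at $\rho$ of the convex functional $\widehat J=J+\frac\kappa2\|\cdot\|^2$. The set $\cM(\rho)$ is closed and convex in $V$. It may be empty, and it may have more than one element. It contains the usual chemical potential with its mean removed. Indeed, \eqref{VI} follows from convexity if $\rho\in D(B_N)$ and $\mu+\Delta\rho+\kappa\rho+\mathrm{const}\in\partial\widehat F(\rho)$ almost everywhere.

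We call $(x,\mu)$ a \emph{regular pair} if $x=(\rho,\bv)\in\cX$, $\bv\in\Vd$ and $\mu\in\cM(\rho)$. Its dissipation and its drift are defined by
\begin{align*}
\cD(x,\mu)&=\int_\Omega m(\rho)|\nabla\mu|^2+2\nu(\rho)|D\bv|^2\ \ge\ c_0|(\mu,\bv)|^2,\\
\langle b(x,\mu),(p,\bq)\rangle&=(\rho\bv-m(\rho)\nabla\mu,\nabla p)-(2\nu(\rho)D\bv,D\bq)+(\bv\otimes\bv+\nabla\rho\otimes\nabla\rho,\nabla\bq).
\end{align*}
The next lemma collects facts that are well known for the logarithmic potential; see \cite{GMT,CGGG}. The proofs given here use only (A1) and (A2).

\begin{lemma}\label{lem:basic}
Let $(x,\mu)$ be a regular pair, and let $x=(\rho,\bv)$ and $y=(\tilde\rho,\tilde\bv)$ belong to $\cX_K$. Write $\cD=\cD(x,\mu)$.
\begin{itemize}
\item[(i)] If $\tilde\mu\in\cM(\tilde\rho)$, then $(\mu-\tilde\mu,\rho-\tilde\rho)\ge\|\nabla(\rho-\tilde\rho)\|^2-\kappa\|\rho-\tilde\rho\|^2$.
\item[(ii)] $\rho\in D(B_N)$ and $\|\rho\|_{H^2}^4\le C_K(1+\cD)$.
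\item[(iii)] $(\nabla\rho\otimes\nabla\rho,\nabla\bq)=-(\rho\nabla\mu,\bq)$ for all $\bq\in\Vd$.
\item[(iv)] $|b(x,\mu)|_*^2\le C_K(1+\cD)$ and $\langle b(x,\mu),(\mu,\bv)\rangle=-\cD$.
\item[(v)] $E(x)\le E(y)+C_K(1+\cD)^{1/2}|x-y|_*$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Apply the subgradient inequality to $\rho+\epsilon(\tilde\rho-\rho)$, use the convexity of $\widehat F$, and let $\epsilon\downarrow0$. This gives
\[
\widehat J(\tilde\rho)\ge\widehat J(\rho)+(\mu+\kappa\rho,\tilde\rho-\rho)+\tfrac12\|\nabla(\tilde\rho-\rho)\|^2 .
\]
Exchange the two states and add.

(ii) Let $\rho_\epsilon=(I+\epsilon B_N)^{-1}\rho$, so that $\rho_\epsilon-\rho=\epsilon\Delta\rho_\epsilon$. The Neumann resolvent preserves positivity, constants and integrals. Hence $\int\widehat F(\rho_\epsilon)\le\int\widehat F(\rho)$ by Jensen's inequality, and
\[
-\epsilon(\nabla(\mu+\kappa\rho),\nabla\rho_\epsilon)\le\widehat J(\rho_\epsilon)-\widehat J(\rho)\le(\nabla\rho_\epsilon,\nabla(\rho_\epsilon-\rho))=-\epsilon\|\Delta\rho_\epsilon\|^2 .
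\]
Thus $\|\Delta\rho_\epsilon\|^2\le\|\nabla(\mu+\kappa\rho)\|\|\nabla\rho\|$. Let $\epsilon\downarrow0$.

(iii) Let $\bq$ be smooth, compactly supported and divergence free, with flow $T_\epsilon$, and put $\zeta=\rho\circ T_\epsilon$. The flow preserves measure. Hence $\zeta\in V$, $\int F(\zeta)=\int F(\rho)$, and
\[
J(\zeta)-J(\rho)=\epsilon(\nabla\rho\otimes\nabla\rho,\nabla\bq)+o(\epsilon),\qquad \zeta-\rho=\epsilon\,\bq\cdot\nabla\rho+o(\epsilon)\ \text{ in }L^2 .
\]
Using \eqref{VI} with both signs of $\epsilon$, we get $(\nabla\rho\otimes\nabla\rho,\nabla\bq)=(\mu,\bq\cdot\nabla\rho)=-(\rho\nabla\mu,\bq)$. By (ii) and density this extends to $\Vd$.

(iv) The bound follows from (ii) and from $\|\bv\|_{L^4}^2\le C_K\|\nabla\bv\|$ and $\|\nabla\rho\|_{L^4}^2\le C_K\|\rho\|_{H^2}$. The identity follows from (iii) and $(\bv\otimes\bv,\nabla\bv)=0$.

(v) By \eqref{VI}, $E(x)-E(y)\le(\mu+\frac\kappa2(\rho-\tilde\rho),\rho-\tilde\rho)+(\bv,\bv-\tilde\bv)$.
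\end{proof}

We now introduce the function that measures the distance between two states. Given $x=(\rho,\bv)$ and $y=(\tilde\rho,\tilde\bv)$ in $\HH$, put
\[
\psi=\rho-\tilde\rho,\qquad\bd=\bv-\tilde\bv,\qquad\bz=A^{-1}\bd,
\]
and let $w\in V$ be the solution of $(m(\rho)\nabla w,\nabla\zeta)=(\psi,\zeta)$ for all $\zeta\in V$. Let $\gamma$ be the function $\frac12m'(\rho)|\nabla w|^2$ minus its mean. Define
\[
Y(x,y)=\tfrac12(\psi,w)+\tfrac12(\bd,\bz),\qquad Q(x,y)=(w,\bz),\qquad\Gamma(x,y)=(\gamma,0).
\]
By (A2),
\begin{equation}\label{Yequiv}
C^{-1}|x-y|_*^2\le Y(x,y)\le C|x-y|_*^2,\qquad|Q(x,y)|\le C|x-y|_* .
\end{equation}
The finite dimensional versions of these objects are
\[
Y_n(x,y)=Y(P_nx,P_ny),\qquad Q_n(x,y)=P_nQ(P_nx,P_ny),\qquad\Gamma_n(x,y)=P_n\Gamma(P_nx,P_ny).
\]
On the range of $P_n$, the map $\rho\mapsto m(\rho)$ is $C^1$ with values in $L^\infty$. Hence $Y$ is $C^1$ on $\WW_n\times\WW_n$. Differentiating the equation for $w$ gives the $L^2$ gradients
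\begin{equation}\label{gradY}
\partial_xY_n=Q_n-\Gamma_n,\qquad\partial_yY_n=-Q_n .
\end{equation}
Finally, let $\Theta(r)=r\log(\ee+1/r)$ and $\Theta(0)=0$. This function is increasing, $\Theta(r)\ge r$, and $\int_0^1dr/\Theta(r)=\infty$.

\begin{proposition}\label{prop:key}
Let $c_1=\frac12\min(1,c_0)$. For every $K$ there are a constant $C_K$ and a sequence $\eta_n\to0$ with the following properties. On $\cX_K\times\cX_K$ the function $Y$ is weakly continuous, and $|Y_n-Y|\le\eta_n$. If $(x,\mu)$ and $(y,\tilde\mu)$ are regular pairs with $x,y\in\cX_K$, and $N=1+\cD(x,\mu)+\cD(y,\tilde\mu)$, then at $(x,y)$
\begin{align}
\langle b(x,\mu),Q_n-\Gamma_n\rangle-\langle b(y,\tilde\mu),Q_n\rangle+c_1\|x-y\|_\HH^2&\le C_KN\big(\Theta(Y)+\eta_n\big),\label{key1}\\
|\Gamma_n|^2&\le C_K\big(Y^2N+Y\|x-y\|_\HH^2+\eta_nN\big).\label{key2}
\end{align}
\end{proposition}

\begin{proof}
Constants may depend on $K$, and we may assume $x\ne y$. Put
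\[
r=|x-y|_*,\qquad Z=\|x-y\|_\HH,\qquad\Lambda=1+\|\rho\|_{H^2}+\|\tilde\rho\|_{H^2},\qquad\Xi=r^2N^{1/2}+rZ .
\]
Then $r\le CZ\le C$, and $\Lambda^4\le CN$ by Lemma \ref{lem:basic}(ii).

\smallskip
\textbf{Step 1: the Cahn--Hilliard terms.} This step adapts \cite{CGGG}. The coefficient $m(\rho)$ is H\"older continuous, so $\nabla w\in L^k$ for every finite $k$. Since
\begin{equation}\label{weq}
-\Delta w=\frac{\psi+m'(\rho)\nabla\rho\cdot\nabla w}{m(\rho)},\qquad\partial_\bn w=0,
\end{equation}
we have $w\in W^{2,4}$. If $\psi=0$, then $w=\gamma=0$. Otherwise let $a=|\psi|_*$ and $\Lambda_1=\Lambda+(\|\nabla\psi\|/a)^{1/2}$. By \eqref{GN},
\[
\|\nabla w\|\le Ca,\qquad\|\psi\|\le a\Lambda_1,\qquad\|\psi\|_{L^4}\le Ca\Lambda_1^{3/2},\qquad\|\nabla\rho\|_{L^k}\le C_k\Lambda^{1-2/k}.
\]
From \eqref{weq},
\[
\|w\|_{H^2}\le C\|\psi\|+C\|\nabla\rho\|_{L^4}\|\nabla w\|_{L^4}\le Ca\Lambda_1+C(a\Lambda)^{1/2}\|w\|_{H^2}^{1/2}.
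\]
Hence $\|w\|_{H^2}\le Ca\Lambda_1$ and $\|\nabla w\|_{L^k}\le C_ka\Lambda_1^{1-2/k}$. It follows that
\begin{align*}
\|w\|_{W^{2,4}}&\le C\big(\|\psi\|_{L^4}+\|\nabla\rho\|_{L^8}\|\nabla w\|_{L^8}\big)\le Ca\Lambda_1^{3/2},\\
|\Gamma|=\|\nabla\gamma\|&\le C\big(\|\nabla\rho\|_{L^8}\|\nabla w\|_{L^8}+\|w\|_{W^{2,4}}\big)\|\nabla w\|_{L^4}\le Ca\Lambda_1^{3/2}\|\nabla w\|_{L^4}.
\end{align*}
Since $a^2\Lambda_1^2\le C\Xi$, we obtain
\begin{equation}\label{ell1}
\|\psi\|_{L^4}\|\nabla w\|_{L^4}+|\Gamma|\le C\Xi .
\end{equation}
Since $a$ and $\|\nabla\psi\|$ are bounded, we also obtain
\begin{equation}\label{ell2}
\|w\|_{H^2}\le C\Lambda,\qquad\|w\|_{W^{2,4}}\le C\Lambda^{3/2},\qquad|\Gamma|\le C\Lambda^{3/2}\|\nabla w\|_{L^4}.
\end{equation}
The proof of \eqref{ell2} uses only that $\rho$ and $\tilde\rho$ lie in $H^2$ and are bounded in $V$.

The definition of $w$, Lemma \ref{lem:basic}(i),(iv) and \eqref{ell1} now give
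\begin{align*}
-(m(\rho)\nabla\mu-m(\tilde\rho)\nabla\tilde\mu,\nabla w)&=-(\mu-\tilde\mu,\psi)-((m(\rho)-m(\tilde\rho))\nabla\tilde\mu,\nabla w)\\
&\le-\|\nabla\psi\|^2+\kappa rZ+CN^{1/2}\Xi,\\
(\rho\bv-\tilde\rho\tilde\bv,\nabla w)&\le\|\bv\|\|\psi\|_{L^4}\|\nabla w\|_{L^4}+\|\tilde\rho\|_{L^\infty}\|\bd\|\|\nabla w\|\le CN^{1/2}\Xi,\\
|\langle b(x,\mu),\Gamma\rangle|&\le CN^{1/2}\Xi .
\end{align*}

\textbf{Step 2: the Navier--Stokes terms.} This step adapts \cite{GMT}. Write $-\Delta\bz+\nabla\pi=\bd$ with $\pi\in V$. Then
\[
\|\nabla\bz\|\le r,\qquad\|\bz\|_{H^2}+\|\pi\|_{H^1}\le CZ,\qquad\|\nabla\bz\|_{L^4}\le C(rZ)^{1/2}.
\]
With $\zeta=B_N^{-1}\pi$, the trace inequality in \eqref{GN} yields
\[
\|\pi\|^2=(\nabla\pi,\nabla\zeta)=(\Delta\bz,\nabla\zeta)=-(\nabla\bz,\nabla^2\zeta)+\int_{\partial\Omega}\partial_\bn\bz\cdot\nabla\zeta\le C(rZ)^{1/2}\|\pi\| .
\]
Therefore $\|\pi\|_{L^4}+\|\nabla\bz\|_{L^4}\le Cr^{1/4}Z^{3/4}$. Since $\bd\in\Vd$ and $\dv(2D\bz)=\Delta\bz$, integration by parts gives
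\begin{align*}
-(2\nu(\rho)D\bd,D\bz)&=-(\nu(\rho)\bd,\bd)-(\bd\cdot\nabla\nu(\rho),\pi)+2(\bd,D\bz\,\nabla\nu(\rho))\\
&\le-c_0\|\bd\|^2+CN^{1/8}r^{1/4}Z^{7/4}.
\end{align*}
For the other viscous term, take $k=4\log(\ee+1/r)\ge4$, so that $r^{-4/k}\le\ee$. By H\"older's inequality and \eqref{GN},
\[
\|\psi\nabla\bz\|\le\|\psi\|_{L^k}\|\nabla\bz\|^{1-4/k}\|\nabla\bz\|_{L^4}^{4/k}\le C\sqrt k\,Zr .
\]
Consequently
\[
|(2(\nu(\rho)-\nu(\tilde\rho))D\tilde\bv,D\bz)|\le CN^{1/2}Zr\log^{1/2}(\ee+1/r).
\]
The $L^4$ norms of $\bv,\tilde\bv,\nabla\rho,\nabla\tilde\rho$ are at most $CN^{1/4}$, so
\[
|(\bv\otimes\bv-\tilde\bv\otimes\tilde\bv+\nabla\rho\otimes\nabla\rho-\nabla\tilde\rho\otimes\nabla\tilde\rho,\nabla\bz)|\le CN^{1/4}r^{1/2}Z^{3/2}.
\]
By Young's inequality, each error term in Steps 1 and 2 is at most $\epsilon Z^2+C_\epsilon Nr^2\log(\ee+1/r)$, for any $\epsilon>0$. Adding the estimates and using \eqref{Yequiv} and \eqref{ell1}, we find
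\begin{equation}\label{key0}
\langle b(x,\mu),Q-\Gamma\rangle-\langle b(y,\tilde\mu),Q\rangle+c_1Z^2\le CN\Theta(Y),\qquad|\Gamma|^2\le C(Y^2N+YZ^2).
\end{equation}

\textbf{Step 3: projection.} Suppose that $x_j\rightharpoonup x$ and $y_j\rightharpoonup y$ in $\HH$, and mark the associated functions with the index $j$. Then $\bz_j\to\bz$ in $\Vd$. By dominated convergence,
\[
c_0\|\nabla(w_j-w)\|\le|\psi_j-\psi|_*+\|(m(\rho_j)-m(\rho))\nabla w\|\to0 .
\]
Thus $Y(x_j,y_j)\to Y(x,y)$, and $Q(x_j,y_j)\to Q(x,y)$ in $\WW$. If $n_j\to\infty$, the sequence $(P_{n_j}x_j,P_{n_j}y_j)$ has the same weak limit. By weak compactness, $Y_n\to Y$ and $Q_n\to Q$ uniformly on $\cX_K\times\cX_K$.

We claim that $\Lambda^{-2}|\Gamma_n-\Gamma|\to0$ uniformly over all $x,y\in\cX_K$ with $\rho,\tilde\rho\in D(B_N)$. It suffices to check this along sequences as above for which $\Lambda_j$ is either bounded or tends to infinity.

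Let $\Lambda_j$ be bounded. Then $\rho_j\to\rho$ and $\psi_j\to\psi$ in $W^{1,k}$ for all finite $k$. By \eqref{ell2}, $w_j\to w$ in $C^1(\overline\Omega)$, and then \eqref{weq} gives $w_j\to w$ in $W^{2,4}$. Hence $\Gamma(x_j,y_j)\to\Gamma(x,y)$ in $\WW$. The same argument applies to the projected sequence, so $\Gamma_{n_j}(x_j,y_j)$ has the same limit.

Let $\Lambda_j\to\infty$. For every field $\mathbf f\in C^\infty(\overline\Omega)^2$, \eqref{GN} and \eqref{ell2} give
\[
\limsup_j\Lambda_j^{-1/2}\|\nabla w_j\|_{L^4}=\limsup_j\Lambda_j^{-1/2}\|\nabla w_j-\mathbf f\|_{L^4}\le C\|\nabla w-\mathbf f\|^{1/2}.
\]
The right side can be made arbitrarily small. Hence $|\Gamma(x_j,y_j)|=o(\Lambda_j^2)$ by \eqref{ell2}. The same holds for the projected sequence, because $P_n$ is uniformly bounded on $D(B_N)$. This proves the claim.

We have shown that $|Q_n-Q|+|\Gamma_n-\Gamma|\le\eta_nN^{1/2}$ for a sequence $\eta_n\to0$ that depends only on $K$. Now \eqref{key1} and \eqref{key2} follow from \eqref{key0} and Lemma \ref{lem:basic}(iv).
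\end{proof}

In this notation the controlled system \eqref{sys} becomes
\begin{equation}\label{state}
X'=b(X,\mu)+(0,\U),\qquad\mu\in\cM(\varphi),\qquad X(\tau)=x,\qquad\text{where }X=(\varphi,\bu).
\end{equation}

\begin{definition}
Let $x\in\cX$ and $\U\in L^2(\tau,T;\Gd)$. A \emph{weak solution} is a function $X=(\varphi,\bu)\in H^1(\tau,T;\WW')$ with $X(\tau)=x$, $\sup_tE(X(t))<\infty$ and $\bu\in L^2(\tau,T;\Vd)$, which satisfies \eqref{state} almost everywhere for some $\mu\in L^2(\tau,T;V)$.
\end{definition}

\begin{theorem}\label{thm:state}
For all such data there is exactly one weak solution $X$. The function $E(X(\cdot))$ is absolutely continuous, and
\begin{equation}\label{energy}
\frac d{dt}E(X)+\cD(X,\mu)=(\U,\bu).
\end{equation}
If $x\in\cX_K$ and $\|\U\|_{L^2(\tau,T;\Gd)}\le R$, then for $\tau\le s\le t\le T$, with $C=C(K,R,T)$,
\begin{gather}
E(X(t))+\int_\tau^T\big(\cD(X,\mu)+|X'|_*^2\big)\le C,\label{apriori}\\
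|X(t)-X(s)|_*\le C\sqrt{t-s},\qquad E(X(t))\le E(X(s))+C\sqrt{t-s}.\label{timecont}
\end{gather}
If $\tilde X$ is the solution with the same control and with initial state $y\in\cX_K$, then
\begin{equation}\label{stab}
\sup_{[\tau,T]}|X-\tilde X|_*^2+\int_\tau^T\|X-\tilde X\|_\HH^2\le\omega(|x-y|_*)
\end{equation}
for a modulus $\omega$ that depends only on $K$, $R$ and $T$.
\end{theorem}

\begin{proof}
\emph{Estimates and uniqueness.} We use the following chain rule \cite[Lemme 3.3]{Brezis}. Let $\phi$ be a proper, convex, lower semicontinuous functional on a Hilbert space, let $f$ be an $H^1$ curve, and let $f^*\in\partial\phi(f)$ be square integrable in time. Then $\phi(f)$ is absolutely continuous, and its derivative is the scalar product of $f^*$ and $f'$. Apply this in $V'$ to $\widehat J$, extended by $+\infty$, with $f=\varphi$ and $f^*=B_N(\mu+\kappa\varphi)$. Together with the usual chain rule for $\|\varphi\|^2$ and $\|\bu\|^2$, it gives $\frac d{dt}E(X)=\langle X',(\mu,\bu)\rangle$. Lemma \ref{lem:basic}(iv) then yields \eqref{energy}, and \eqref{apriori} and \eqref{timecont} follow because $(\U,\bu)\le\|\U\|\sqrt{2E(X)}$.

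For two solutions, differentiate $Y_n(X,\tilde X)$ using \eqref{gradY}. The control drops out, since $\Gamma_n$ has no velocity component. Integrate \eqref{key1} and let $n\to\infty$ to get
\[
Y(X(t),\tilde X(t))+c_1\int_\tau^t\|X-\tilde X\|_\HH^2\le Y(x,y)+C\int_\tau^tN\,\Theta(Y(X,\tilde X)),
\]
where $\int_\tau^TN\le C$ by \eqref{apriori}. Osgood's lemma \cite[Lemma 3.4]{BCD} gives \eqref{stab} and uniqueness.

\emph{Existence.} For integers $k>2\kappa$ let $F_k(s)=\inf_r\{F(r)+\frac k2(s-r)^2\}$, and define $J_k$ with $F_k$ in place of $F$. Then $0\le F_k\uparrow F$. The function $F_k-\frac k2s^2$ is concave, and $F_k+\frac{\kappa_k}2s^2$ is convex for $\kappa_k=k\kappa/(k-\kappa)$. In particular $F_k'$ is Lipschitz. Since $V$ embeds compactly in $L^2$, we can choose $n=n_k\ge k$ such that
\begin{equation}\label{recov}
J_k(P_n\zeta)\le J(\zeta)+1/k\qquad\text{whenever }\zeta\in V,\ \|\nabla\zeta\|\le k .
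\end{equation}
Consider the Galerkin system for \eqref{state} in $\WW_n$, with initial value $P_nx$, with $\mu_k=P_n(-\Delta\varphi_k+F_k'(\varphi_k))$, and with the capillary term written as $-(\varphi_k\nabla\mu_k,\bq)$. Its solution $X_k=(\varphi_k,\bu_k)$ satisfies \eqref{energy} with $J_k$ in place of $J$, so it is global. By \eqref{recov}, $J_k(\varphi_k)+\|\bu_k\|^2$ is uniformly bounded and $(\mu_k,\bu_k)$ is bounded in $L^2(\tau,T;\WW)$. It follows that $X_k'$ is bounded in $L^2(\tau,T;\WW')$.

Along a subsequence, $X_k\to X$ in $C([\tau,T];\WW')$ and $(\mu_k,\bu_k)\rightharpoonup(\mu,\bu)$ in $L^2(\tau,T;\WW)$. By interpolation, $\varphi_k\to\varphi$ in $C([\tau,T];L^2)$ and $\bu_k\to\bu$ in $L^2(\tau,T;L^2)$. This suffices to pass to the limit in the equations, tested against any fixed element of $\bigcup_n\WW_n$. Since $J_k\ge J_i$ for $k\ge i$, and $J_i\uparrow J$, we have $\liminf_kJ_k(\varphi_k(t))\ge J(\varphi(t))$ for every $t$. In particular $E(X)$ is bounded.

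For $\zeta\in V$ and large $k$, semiconvexity and \eqref{recov} give
\[
J(\zeta)+\frac1k\ge J_k(\varphi_k)+(\mu_k,\zeta-\varphi_k)-\frac{\kappa_k}2\|P_n\zeta-\varphi_k\|^2 .
\]
Average over $(t,t+\epsilon)$, let $k\to\infty$, and then let $\epsilon\downarrow0$. Since $J(\varphi(\cdot))$ is lower semicontinuous, we get $\mu(t)\in\cM(\varphi(t))$ at every Lebesgue point of $\mu$. Lemma \ref{lem:basic}(iii) restores the original form of the capillary term.
\end{proof}

\section{Dynamic Programming Principle}\label{sec:dpp}

Fix $T>0$ and a nonempty closed set $\cU\subset\Gd$. A control on $[\tau,T]$ is \emph{admissible} if it belongs to $L^2(\tau,T;\Gd)$ and takes values in $\cU$. For $(\tau,x)\in[0,T]\times\cX$, the cost and the value function are
\begin{equation}\label{value}
\cJ(\tau,x;\U)=\int_\tau^Tl(s,X(s),\U(s))\,ds+g(X(T)),\qquad\cV(\tau,x)=\inf_{\U\text{ admissible}}\cJ(\tau,x;\U),
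\end{equation}
where $X$ solves \eqref{state}.

\begin{assumption}\label{ass:cost}
For every $K$ there are a modulus $\omega_K$ and a constant $C_K$ such that the following hold.
\begin{itemize}
\item[(i)] The function $l:[0,T]\times\cX\times\cU\to\R$ is continuous in $\U$, and for $x,y\in\cX_K$
\[
|l(t,x,\U)-l(s,y,\U)|\le\omega_K(|t-s|+\|x-y\|_\HH),\qquad|l(t,x,\U)|\le C_K(1+\|\U\|^2).
\]
\item[(ii)] The function $g:\cX\to\R$ is continuous for convergence in energy, and $|g|\le C_K$ on $\cX_K$.
\item[(iii)] Either (a) the set $\cU$ is bounded, or (b) there are $c_2,C_2>0$ such that $l\ge c_2\|\U\|^2-C_2$ and $g\ge-C_2$ everywhere.
\end{itemize}
\end{assumption}

This assumption is in force in Sections \ref{sec:dpp} and \ref{sec:hjb}. In both cases there is $c>0$ such that, after enlarging $C_K$,
\begin{equation}\label{coerc}
l(t,x,\U)\ge c\|\U\|^2-C_K\qquad\text{for }x\in\cX_K .
\end{equation}
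Fix $\U_0\in\cU$. Using the constant control $\U_0$, \eqref{apriori} and (iii), we see that $\cV$ is bounded on each $[0,T]\times\cX_K$. By (iii), there is then a number $R_K$ such that
\begin{equation}\label{RK}
x\in\cX_K\ \text{ and }\ \cJ(\tau,x;\U)\le\cV(\tau,x)+1\quad\Longrightarrow\quad\|\U\|_{L^2(\tau,T;\Gd)}\le R_K .
\end{equation}

\subsection{Continuity properties of the value function}

The terminal cost need not be weakly continuous. The value function is nevertheless weakly continuous before time $T$, because of the following smoothing property. For $K,R,\eta>0$, consider the end points $X(t)$ of all weak solutions on intervals $[\tau,t]\subset[0,T]$ with $t-\tau\ge\eta$, $X(\tau)\in\cX_K$ and $\|\U\|_{L^2(\tau,t;\Gd)}\le R$. Let $\cR(K,R,\eta)$ be the closure of this set in $\WW'$.

\begin{proposition}\label{prop:compact}
The set $\cR=\cR(K,R,\eta)$ is a compact subset of some $\cX_{K'}$. On $\cR$, convergence in $\WW'$ implies convergence in energy.
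\end{proposition}

\begin{proof}
The first assertion follows from \eqref{apriori}. Let $y_j$ be end points with $y_j\to y$ in $\WW'$. Translate time so that $y_j=X_j(0)$, where $X_j$ is a solution on $[-\eta,0]$ with potential $\mu_j$. By \eqref{apriori}, every subsequence has a further subsequence that converges in $C([-\eta,0];\WW')$ to some $X_\infty\in H^1(-\eta,0;\WW')$ with $X_\infty(0)=y$. For $0<\epsilon<\eta$, \eqref{timecont}, Lemma \ref{lem:basic}(v) and \eqref{apriori} give
\begin{align*}
E(y_j)&\le C\sqrt\epsilon+E(y)+\frac C\epsilon\int_{-\epsilon}^0(1+\cD(X_j,\mu_j))^{1/2}|X_j-y|_*\\
&\le C\sqrt\epsilon+E(y)+\frac C{\sqrt\epsilon}\sup_{[-\epsilon,0]}|X_j-y|_* .
\end{align*}
Hence $\limsup_jE(y_j)\le E(y)+C\sqrt\epsilon+C\|X_\infty'\|_{L^2(-\epsilon,0;\WW')}$. Letting $\epsilon\downarrow0$ and using lower semicontinuity, we get $E(y_j)\to E(y)$.

In particular, every point of $\cR$ is a limit in energy of end points. A diagonal argument extends the conclusion to arbitrary sequences in $\cR$.
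\end{proof}

\begin{theorem}\label{thm:cont}
The value function is weakly continuous on $[0,T)\times\cX$. Moreover $\cV(t_j,x_j)\to g(x)$ whenever $t_j\to T$ and $x_j\to x$ in energy. If $g$ is weakly continuous, then $\cV$ is weakly continuous on $[0,T]\times\cX$.
\end{theorem}

\begin{proof}
Let $(t_j,x_j)$ and $(\tilde t_j,\tilde x_j)$ be sequences in $[0,T)\times\cX_K$ with the same weak limit $(t,x)$, where $t<T$. By symmetry it suffices to show that $\cV(t_j,x_j)\le\cV(\tilde t_j,\tilde x_j)+o(1)$.

Choose a $1/j$-optimal control $\U_j$ for $(\tilde t_j,\tilde x_j)$, and extend it by $\U_0$ to $[0,\tilde t_j)$. These controls are bounded in $L^2$ by \eqref{RK}. Let $X_j$ and $\tilde X_j$ be the solutions driven by $\U_j$ from $(t_j,x_j)$ and $(\tilde t_j,\tilde x_j)$. At the time $s_j=\max(t_j,\tilde t_j)$, their distance in $\WW'$ tends to zero by \eqref{timecont}. By \eqref{stab} and Assumption \ref{ass:cost}(i), their running costs on $[s_j,T]$ differ by $o(1)$, and $|X_j(T)-\tilde X_j(T)|_*\to0$. Both end points lie in a fixed set $\cR$. By Proposition \ref{prop:compact}, $g$ is uniformly continuous on $\cR$ for $|\cdot|_*$, so the terminal costs also differ by $o(1)$.

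If $t_j<\tilde t_j$, the cost of $X_j$ on $[t_j,\tilde t_j]$ is at most $C|t_j-\tilde t_j|$, since the control there is $\U_0$. If $\tilde t_j<t_j$, the cost of $\tilde X_j$ on $[\tilde t_j,t_j]$ is at least $-C|t_j-\tilde t_j|$ by \eqref{coerc}. This proves the first assertion.

Now let $t_j\to T$ and $x_j\to x$ in energy. For any controls bounded in $L^2$, \eqref{timecont} and the lower semicontinuity of $E$ show that $X_j(T)\to x$ in energy. Hence $g(X_j(T))\to g(x)$. The control $\U_0$ gives $\limsup\cV(t_j,x_j)\le g(x)$. Nearly optimal controls and \eqref{coerc} give $\liminf\cV(t_j,x_j)\ge g(x)$. If $g$ is weakly continuous, the same argument applies when $x_j\to x$ weakly in $\cX_K$.
\end{proof}

\subsection{The principle of optimality}

\begin{theorem}\label{thm:dpp}
For $0\le\tau\le t\le T$ and $x\in\cX$,
\[
\cV(\tau,x)=\inf_{\U\text{ admissible}}\Big\{\int_\tau^tl(s,X(s),\U(s))\,ds+\cV(t,X(t))\Big\}.
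\]
\end{theorem}

\begin{proof}
Restrictions and concatenations of weak solutions are weak solutions. By uniqueness,
\begin{equation}\label{split}
\cJ(\tau,x;\U)=\int_\tau^tl(s,X(s),\U(s))\,ds+\cJ(t,X(t);\U|_{[t,T]}).
\end{equation}
The restrictions of $\U$ to $[\tau,t]$ and $[t,T]$ can be chosen independently. Take the infimum over the second and then over the first.
\end{proof}

\section{Hamilton--Jacobi--Bellman equations}\label{sec:hjb}

The HJB equation associated with \eqref{value} is
\begin{equation}\label{HJB}
\partial_t\cV+\langle b(x,\mu),\partial_x\cV\rangle+H(t,x,\partial_x\cV)=0,\qquad\mu\in\cM(\rho),\qquad(t,x)\in(0,T)\times\cX,
\end{equation}
with the terminal condition $\cV(T,\cdot)=g$. For $\bp=(p,\bq)\in\WW$ the Hamiltonian is
\begin{equation}\label{Ham}
H(t,x,\bp)=\inf_{\U\in\cU}\{(\U,\bq)+l(t,x,\U)\},
\end{equation}
which is finite by \eqref{coerc}.

\begin{example}
Let $x_d\in C([0,T];\HH)$ and $x_T\in\HH$. The tracking costs
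\[
l(t,x,\U)=\tfrac12\|x-x_d(t)\|_\HH^2+\tfrac12\|\U\|^2,\qquad g(x)=\tfrac12\|x-x_T\|_\HH^2
\]
satisfy Assumption \ref{ass:cost} for every nonempty closed $\cU$, although $g$ is not weakly continuous. For unconstrained controls, $H(t,x,\bp)=\frac12\|x-x_d(t)\|_\HH^2-\frac12\|\bq\|^2$.
\end{example}

The next two definitions apply to any function $H:(0,T)\times\cX\times\WW\to\R$.

\begin{definition}
A \emph{test function} at $(t_0,x_0)\in(0,T)\times\cX$ has the form $\Psi(t,x)=\xi(t,P_nx,E(x))$, where $\xi$ is $C^1$ near $(t_0,P_nx_0,E(x_0))$ in $\R\times\WW_n\times\R$. We denote the partial derivatives of $\xi$ at that point by $\xi_t$, $\xi_x$ and $\xi_E$, where $\xi_x\in\WW_n$ is the $L^2$ gradient. If $(x_0,\mu)$ is a regular pair and $x_0=(\rho_0,\bv_0)$, we put
\[
\partial_x^\mu\Psi=\xi_x+\xi_E\,(\mu,\bv_0)\in\WW .
\]
\end{definition}

By Lemma \ref{lem:basic}(iv),
\begin{equation}\label{driftPsi}
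\langle b(x_0,\mu),\partial_x^\mu\Psi\rangle=\langle b(x_0,\mu),\xi_x\rangle-\xi_E\,\cD(x_0,\mu).
\end{equation}
Local extrema are understood with respect to the distance $|t-s|+|x-y|_*+|E(x)-E(y)|$.

\begin{definition}\label{def:visc}
A weakly upper semicontinuous function $\cV_1:(0,T)\times\cX\to\R$ is a \emph{viscosity subsolution} of \eqref{HJB} if the following holds. Whenever $\Psi$ is a test function at $(t_0,x_0)$ with $\xi_E>0$ and $\cV_1-\Psi$ has a local maximum there, there is $\mu$ such that $(x_0,\mu)$ is a regular pair and
\begin{equation}\label{sub}
\xi_t+\langle b(x_0,\mu),\partial_x^\mu\Psi\rangle+H(t_0,x_0,\partial_x^\mu\Psi)\ge0 .
\end{equation}
A weakly lower semicontinuous function $\cV_2:(0,T)\times\cX\to\R$ is a \emph{viscosity supersolution} if, whenever $\xi_E<0$ and $\cV_2-\Psi$ has a local minimum at $(t_0,x_0)$, there is $\mu$ such that $(x_0,\mu)$ is a regular pair and
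\begin{equation}\label{super}
\xi_t+\langle b(x_0,\mu),\partial_x^\mu\Psi\rangle+H(t_0,x_0,\partial_x^\mu\Psi)\le0 .
\end{equation}
A \emph{viscosity solution} is a function with both properties.
\end{definition}

\begin{theorem}\label{thm:exist}
Under {\rm(A1)}, {\rm(A2)} and Assumption \ref{ass:cost}, the value function is a viscosity solution of \eqref{HJB} with the Hamiltonian \eqref{Ham}.
\end{theorem}

The proof has three steps. The first describes time averages along short trajectories. The other two apply it to minima and to maxima.

\begin{proof}
\textbf{Step 1: short time averages.} Let $\Psi$ be a test function at $(t_0,x_0)$, where $x_0=(\rho_0,\bv_0)$. Let $\epsilon_j\downarrow0$, put $I_j=[t_0,t_0+\epsilon_j]$, and write $[f]_j=\epsilon_j^{-1}\int_{I_j}f\,ds$. Let $\U_j$ be admissible controls that are bounded in $L^2$. Let $X_j=(\varphi_j,\bu_j)$ be the corresponding solutions from $(t_0,x_0)$, with potentials $\mu_j$, drifts $b_j$ and dissipations $\cD_j$.

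By \eqref{timecont} and the lower semicontinuity of $E$, we have $X_j(s)\to x_0$ in energy, and hence in $\HH$, uniformly for $s\in I_j$. So the derivatives $\xi_t^j,\xi_x^j,\xi_E^j$ of $\xi$ along $X_j$ converge to $\xi_t,\xi_x,\xi_E$, uniformly on $I_j$. By \eqref{state} and \eqref{energy},
\begin{equation}\label{chain}
\frac{\Psi(t_0+\epsilon_j,X_j(t_0+\epsilon_j))-\Psi(t_0,x_0)}{\epsilon_j}=\big[\xi_t^j+\langle b_j,\xi_x^j\rangle-\xi_E^j\cD_j+(\U_j,\bq_j)\big]_j .
\end{equation}
Here $\bq_j$ is the velocity component of $\xi_x^j+\xi_E^j(0,\bu_j)$. It converges in $\Gd$, uniformly on $I_j$, to the velocity component $\bq$ of $\xi_x+\xi_E(0,\bv_0)$. Note also that $|\langle b_j,\xi_x^j\rangle|\le C(1+\cD_j)^{1/2}$.

Suppose that $[\cD_j]_j$ is bounded. We claim that there is a regular pair $(x_0,\mu)$ such that, along a subsequence,
\begin{equation}\label{avg}
[\langle b_j,\xi_x^j\rangle]_j\to\langle b(x_0,\mu),\xi_x\rangle,\qquad\liminf_j\,[\cD_j]_j\ge\cD(x_0,\mu).
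\end{equation}
The averages $[(\mu_j,\bu_j)]_j$ are bounded in $\WW$, so a subsequence converges weakly. The velocity component of the limit must be $\bv_0$, so $\bv_0\in\Vd$. Call the other component $\mu$. Averaging \eqref{VI} for $(\varphi_j,\mu_j)$ and passing to the limit shows that $\mu\in\cM(\rho_0)$.

For each fixed $p\in V$, dominated convergence gives $m(\varphi_j)\nabla p\to m(\rho_0)\nabla p$ in $L^2$, uniformly on $I_j$. Therefore
\begin{equation}\label{avg2}
[(m(\varphi_j)\nabla\mu_j,\nabla p)]_j\to(m(\rho_0)\nabla\mu,\nabla p),
\end{equation}
and likewise for the viscous term. The other terms of $\langle b_j,\xi_x\rangle$ converge uniformly, because $X_j\to x_0$ in $\HH$ and $\xi_x$ is smooth. Replacing $\xi_x$ by $\xi_x^j$ changes the average by $o(1)$, since $[|b_j|_*]_j$ is bounded. This proves the first part of \eqref{avg}. For the second part, use
\[
m(\varphi_j)|\nabla\mu_j|^2\ge2m(\varphi_j)\nabla\mu_j\cdot\nabla\mu-m(\varphi_j)|\nabla\mu|^2
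\]
together with \eqref{avg2} for $p=\mu$, and argue in the same way for the velocity.

\smallskip
\textbf{Step 2: the supersolution inequality.} Suppose that $\xi_E<0$ and that $\cV-\Psi$ has a local minimum at $(t_0,x_0)$. Choose $\U_j$ with $\cJ(t_0,x_0;\U_j)\le\cV(t_0,x_0)+\epsilon_j^2$. Step 1 applies, by \eqref{RK}. From \eqref{split}, the minimum property and \eqref{chain},
\begin{equation}\label{superj}
\big[l(s,X_j,\U_j)+(\U_j,\bq_j)+\xi_t^j+\langle b_j,\xi_x^j\rangle-\xi_E^j\cD_j\big]_j\le\epsilon_j .
\end{equation}
For large $j$ we have $-\xi_E^j\ge|\xi_E|/2$. Hence \eqref{coerc} and Young's inequality show that $[\cD_j+\|\U_j\|^2]_j$ is bounded. Let $\mu$ be as in \eqref{avg}. The velocity component of $\partial_x^\mu\Psi$ is $\bq$. So, uniformly on $I_j$,
\[
l(s,X_j,\U_j)+(\U_j,\bq_j)\ge H(t_0,x_0,\partial_x^\mu\Psi)-o(1)(1+\|\U_j\|).
\]
Passing to the limit in \eqref{superj} and using \eqref{driftPsi}, we obtain \eqref{super}.

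\smallskip
\textbf{Step 3: the subsolution inequality.} Suppose that $\xi_E>0$ and that $\cV-\Psi$ has a local maximum at $(t_0,x_0)$. Take a constant control $\U_j=\U\in\cU$. By Theorem \ref{thm:dpp}, the maximum property and \eqref{chain}, the left side of \eqref{superj} is now nonnegative. Since $\xi_E>0$, this bounds $[\cD_j]_j$. Step 1 provides a regular pair $(x_0,\mu_\U)$ with
\[
\xi_t+G(\mu_\U)+(\U,\bq)+l(t_0,x_0,\U)\ge0,\qquad\text{where }G(\mu)=\langle b(x_0,\mu),\xi_x\rangle-\xi_E\cD(x_0,\mu).
\]
The potential $\mu_\U$ may depend on $\U$. However, $G$ is concave and continuous on $V$, and it tends to $-\infty$ as $\|\nabla\mu\|\to\infty$. So it attains its maximum over the nonempty closed convex set $\cM(\rho_0)$ at some $\mu$. The inequality holds with this $\mu$ for every $\U\in\cU$. Taking the infimum over $\U$ gives \eqref{sub}.
\end{proof}

\section{Uniqueness}\label{sec:uniq}

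We first prove comparison for general Hamiltonians, which may depend on both components of the gradient. For $0<\lambda\le1$ we write $H^\lambda(t,x,\bp)=\lambda H(t,x,\bp/\lambda)$.

\begin{assumption}\label{ass:H}
For every $K$ there is a modulus $\omega_K$ such that $H:(0,T)\times\cX\times\WW\to\R$ satisfies
\begin{align}
|H(t,x,\bp)-H(t,y,\bp)|&\le\omega_K\big((1+|\bp|)\|x-y\|_\HH\big)&&\text{for }x,y\in\cX_K,\label{Hx}\\
|H(t,x,\bp)-H(s,x,\bp)|&\le\omega_K(|t-s|)&&\text{for }x\in\cX_K,\ |\bp|\le K.\label{Ht}
\end{align}
In addition, one of the following holds for all $t,x,\bp,\bp'$.
\begin{itemize}
\item[(a)] There is a modulus $\omega$ with $|H(t,x,\bp)-H(t,x,\bp')|\le\omega\big(E(x)^{1/2}|\bp-\bp'|\big)$.
\item[(b)] There is $C_0>0$ with
\[
H^\lambda(t,x,\bp)-H(t,x,\bp')\le C_0\Big(\frac{|\bp-\bp'|^2}{1-\lambda}+1-\lambda\Big)\qquad\text{for all }0<\lambda<1 .
\]
\end{itemize}
\end{assumption}

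Alternative (a) includes the Hamiltonians of \cite[Assumption 5.1]{DP}. Alternative (b) includes, for example, $H=-\frac12|\bp|^2$. Under Assumption \ref{ass:cost}, the Hamiltonian \eqref{Ham} satisfies Assumption \ref{ass:H} with the alternative of the same name. This is immediate for \eqref{Hx}, \eqref{Ht} and (a). In case (b) it follows from Poincar\'e's inequality and
\[
H^\lambda(t,x,\bp)-H(t,x,\bp')\le\sup_{\U\in\cU}\{(\U,\bq-\bq')-(1-\lambda)l(t,x,\U)\}\le\frac{\|\bq-\bq'\|^2}{4c_2(1-\lambda)}+C_2(1-\lambda).
\]

\begin{theorem}[Comparison principle]\label{thm:comp}
Assume {\rm(A1)}, {\rm(A2)} and Assumption \ref{ass:H}. Let $\cV_1,\cV_2:(0,T]\times\cX\to\R$ be weakly upper and weakly lower semicontinuous, respectively. Suppose that $\cV_1$ is a viscosity subsolution and $\cV_2$ a viscosity supersolution of \eqref{HJB}, and that $\cV_1(T,\cdot)\le\cV_2(T,\cdot)$. In case {\rm(b)}, suppose also that $\cV_2$ is bounded from below. Then $\cV_1\le\cV_2$ on $(0,T]\times\cX$.
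\end{theorem}

\begin{proof}
In case (b) we first replace $H$ by $H+C_0$ and $\cV_i$ by $\cV_i+C_0(T-t)+C$, with $C$ large. We may then assume that $\cV_2\ge0$ and, by scaling, that
\begin{equation}\label{Hb}
H^\lambda(t,x,\bp)-H^{\lambda'}(t,x,\bp')\le\frac{C_0|\bp-\bp'|^2}{\lambda'-\lambda}\qquad\text{for }0<\lambda<\lambda'\le1 .
\end{equation}
Suppose, for a contradiction, that $\cV_1(\bar t,\bar x)>\cV_2(\bar t,\bar x)$ at some point.

\smallskip
\textbf{Step 1: doubling the variables.} In case (a) let $\chi(r)=r$. In case (b) let $\chi(r)=\theta k\tanh(r/k)$, with $\theta\in(0,1)$ so close to $1$ and $k$ so large that $\chi(\cV_1(\bar t,\bar x))>\cV_2(\bar t,\bar x)$. In that case $\chi$ is bounded, $0<\chi'\le\theta$, and $\chi(r)\le\max(r,0)$. So in both cases
\begin{equation}\label{termchi}
\chi(\cV_1(T,\cdot))\le\cV_2(T,\cdot).
\end{equation}
Put $t_*=\bar t/2$. Choose $\beta>0$ with $\chi(\cV_1(\bar t,\bar x))-\cV_2(\bar t,\bar x)>2\beta/(\bar t-t_*)$, and let $\sigma=\beta/(4T^2)$.

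Next we choose a penalization $h(t,E)$ of the energy, depending on a parameter $\delta>0$. In case (a), take $C_\sigma$ with $\omega(r)\le\sigma+C_\sigma r$, put $L=C_\sigma^2/(2c_0)$ and $E_0=E(\bar x)+1$, and let
\[
h(t,E)=\frac\delta{E_0-\ee^{-Lt}E}\quad\text{if }E<\ee^{Lt}E_0,\qquad h(t,E)=+\infty\quad\text{otherwise}.
\]
Then $h_t=-LEh_E$ where $h$ is finite. In case (b), let $h(t,E)=\delta E$ and require $\delta\le c_0(1-\theta)/(8C_0)$. In both cases $h_E\ge\delta_0$ where $h$ is finite, for a constant $\delta_0>0$.

For $t,s\in(t_*,T]$ and $x,y\in\cX$ define
\begin{align*}
\Phi(t,s,x,y)&=\chi(\cV_1(t,x))-\cV_2(s,y)-h(t,E(x))-h(s,E(y))-\frac\beta{t-t_*}-\frac\beta{s-t_*},\\
\Phi_{\alpha,n}(t,s,x,y)&=\Phi(t,s,x,y)-\alpha Y_n(x,y)-n(t-s)^2,\qquad\alpha\ge1 .
\end{align*}
Fix $\delta$ so small that $\bar M=\Phi(\bar t,\bar t,\bar x,\bar x)>0$. On the set $\{\Phi\ge0\}$, both energies are bounded by some $K$. In case (a) this follows from the definition of $h$. In case (b) it holds because $\chi$ is bounded and $\cV_2\ge0$. By semicontinuity, $\cV_1$ and $-\cV_2$ are bounded above on the compact set $[t_*,T]\times\cX_K$. Hence $\{\Phi\ge0\}$ is a compact subset of $(t_*,T]^2\times\cX_K^2$, and $\Phi$ is upper semicontinuous on it. From now on, $C$ denotes constants independent of $\alpha$ and $n$.

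The maximum of $\Phi_{\alpha,n}$ and the maximum
\[
M_\alpha=\max_{t,x,y}\{\Phi(t,t,x,y)-\alpha Y(x,y)\}
\]
are attained, and both are at least $\bar M$. By Proposition \ref{prop:key}, $\max\Phi_{\alpha,n}\ge M_\alpha-\alpha\eta_n$. Also $n(t-s)^2\le C$ at maximum points of $\Phi_{\alpha,n}$. Therefore, for fixed $\alpha$, these points converge along a subsequence $n\to\infty$ to a point $(t_\alpha,t_\alpha,x_\alpha,y_\alpha)$ at which $M_\alpha$ is attained.

Put $a_\alpha=\alpha Y(x_\alpha,y_\alpha)$. Using this point as a competitor for $M_{\alpha/2}$ gives $a_\alpha\le2(M_{\alpha/2}-M_\alpha)$. Hence $\sum_{j\ge1}a_{2^j}<\infty$, and so $\liminf_jja_{2^j}=0$. Since
\[
\alpha\Theta(Y(x_\alpha,y_\alpha))=a_\alpha\log(\ee+\alpha/a_\alpha)\le a_\alpha\log\alpha+\Theta(a_\alpha),
\]
there is a sequence $\alpha\to\infty$ along which
\begin{equation}\label{osgood}
\alpha Y(x_\alpha,y_\alpha)\le\alpha\Theta(Y(x_\alpha,y_\alpha))\to0 .
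\end{equation}
For large $\alpha$ in this sequence we have $t_\alpha<T$. Otherwise, along a further subsequence, $t_\alpha=T$ and $x_\alpha,y_\alpha$ have a common weak limit $x^*$. Then $\Phi(T,T,x^*,x^*)\ge\bar M>0$, contrary to \eqref{termchi}.

\smallskip
\textbf{Step 2: the viscosity inequalities.} Fix such an $\alpha$, and take $n$ large in the corresponding subsequence. Let $(t,s,x,y)$ be the maximum point of $\Phi_{\alpha,n}$, with $x=(\rho,\bv)$ and $y=(\tilde\rho,\tilde\bv)$. Then $t,s<T$. We write $h_t,h_E$ for the derivatives of $h$ at $(t,E(x))$, and $\tilde h_t,\tilde h_E$ for those at $(s,E(y))$. The functions $Y$, $Q_n$ and $\Gamma_n$ are evaluated at $(x,y)$. Put $\lambda=\chi'(\cV_1(t,x))$.

For a suitable constant, the function
\[
(t',x')\mapsto\chi^{-1}\Big(\mathrm{const}+h(t',E(x'))+\frac\beta{t'-t_*}+\alpha Y_n(x',y)+n(t'-s)^2\Big)
\]
is a test function with $\xi_E>0$ that touches $\cV_1$ from above at $(t,x)$. Multiply \eqref{sub} by $\lambda$, and use \eqref{gradY}, \eqref{driftPsi} and $\beta/(t-t_*)^2\ge4\sigma$. We obtain a regular pair $(x,\mu)$, with dissipation $\cD$, such that
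\[
h_t-4\sigma+2n(t-s)+\alpha\langle b(x,\mu),Q_n-\Gamma_n\rangle-h_E\cD+H^\lambda(t,x,\bp_1)\ge0 .
\]
In the same way, \eqref{super} gives a regular pair $(y,\tilde\mu)$, with dissipation $\tilde\cD$, such that
\[
-\tilde h_t+4\sigma+2n(t-s)+\alpha\langle b(y,\tilde\mu),Q_n\rangle+\tilde h_E\tilde\cD+H(s,y,\bp_2)\le0 .
\]
Here
\[
\bp_0=\alpha Q_n,\qquad\bp_1=\bp_0-\alpha\Gamma_n+h_E(\mu,\bv),\qquad\bp_2=\bp_0-\tilde h_E(\tilde\mu,\tilde\bv).
\]
Put $N=1+\cD+\tilde\cD$ and $Z=\|x-y\|_\HH$. Subtracting the two inequalities and applying \eqref{key1}, we get
\begin{equation}\label{main}
8\sigma+h_E\cD+\tilde h_E\tilde\cD-h_t-\tilde h_t+c_1\alpha Z^2\le C\alpha N(\Theta(Y)+\eta_n)+H^\lambda(t,x,\bp_1)-H(s,y,\bp_2).
\end{equation}

\textbf{Step 3: the Hamiltonian terms.} Let $\lambda'=1$ in case (a) and $\lambda'=(1+\theta)/2$ in case (b). We claim that
\begin{multline}\label{Hp}
\big[H^\lambda(t,x,\bp_1)-H^{\lambda'}(t,x,\bp_0)\big]+\big[H^{\lambda'}(s,y,\bp_0)-H(s,y,\bp_2)\big]\\
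\le3\sigma+\tfrac12(h_E\cD+\tilde h_E\tilde\cD)-h_t-\tilde h_t+C\alpha^2|\Gamma_n|^2 .
\end{multline}
In case (a) we have $\lambda=\lambda'=1$, and the first bracket is at most
\[
\sigma+C_\sigma E(x)^{1/2}\big(h_E(\cD/c_0)^{1/2}+\alpha|\Gamma_n|\big)\le2\sigma+\tfrac12h_E\cD+LE(x)h_E+C\alpha^2|\Gamma_n|^2 .
\]
Here $LE(x)h_E=-h_t$. Similarly, the second bracket is at most $\sigma+\frac12\tilde h_E\tilde\cD-\tilde h_t$. In case (b), both $\lambda'-\lambda$ and $1-\lambda'$ are at least $(1-\theta)/2$. By \eqref{Hb}, the left side of \eqref{Hp} is then at most
\[
\frac{4C_0}{1-\theta}\Big(\frac{\delta^2}{c_0}(\cD+\tilde\cD)+\alpha^2|\Gamma_n|^2\Big)\le\frac\delta2(\cD+\tilde\cD)+C\alpha^2|\Gamma_n|^2 .
\]
This proves \eqref{Hp}.

By \eqref{Yequiv}, $|\bp_0|\le C\alpha Y^{1/2}$, which is bounded for fixed $\alpha$. Let $o_n(1)$ denote a quantity that tends to zero as $n\to\infty$ with $\alpha$ fixed. From \eqref{Hx} and \eqref{Ht},
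\begin{equation}\label{Hmid}
\begin{aligned}
H^{\lambda'}(t,x,\bp_0)-H^{\lambda'}(s,y,\bp_0)&\le\sigma+CZ(1+\alpha Y^{1/2})+o_n(1)\\
&\le\sigma+\frac{c_1}2\alpha Z^2+C\Big(\frac1\alpha+\alpha Y\Big)+o_n(1).
\end{aligned}
\end{equation}
Insert \eqref{Hp} and \eqref{Hmid} into \eqref{main}, and estimate $|\Gamma_n|^2$ by \eqref{key2}. The result is
\[
4\sigma+\frac{\delta_0}2(N-1)+\frac{c_1}2\alpha Z^2\le C\Big(\alpha\Theta(Y)+(\alpha Y)^2+\frac1\alpha+\alpha^2\eta_n\Big)N+C(\alpha Y)\,\alpha Z^2+o_n(1).
\]
As $n\to\infty$, we have $Y\to Y(x_\alpha,y_\alpha)$. By \eqref{osgood}, we can choose first $\alpha$ and then $n$ so large that the coefficient of $N$ on the right is below $\min(\sigma,\delta_0/2)$, that $C\alpha Y\le c_1/2$, and that $o_n(1)\le\sigma$. This gives $4\sigma\le2\sigma$, a contradiction.
\end{proof}

Theorem \ref{thm:comp} requires weak semicontinuity up to time $T$. The value function lacks this property when $g$ is not weakly continuous. We therefore apply the theorem on shorter intervals and use Proposition \ref{prop:compact} to reach the final time.

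\begin{theorem}[Uniqueness]\label{thm:unique}
Assume {\rm(A1)}, {\rm(A2)} and Assumption \ref{ass:cost}, and let $H$ be given by \eqref{Ham}. Let $\cV_1$ be a viscosity subsolution and $\cV_2$ a viscosity supersolution of \eqref{HJB} on $(0,T)\times\cX$. Suppose that
\begin{equation}\label{terminal}
\limsup_j\cV_1(t_j,x_j)\le g(x)\le\liminf_j\cV_2(t_j,x_j)\qquad\text{whenever }t_j\uparrow T\text{ and }x_j\to x\text{ in energy}.
\end{equation}
If $\cU$ is unbounded, suppose also that $\cV_2$ is bounded from below. Then
\[
\cV_1\le\cV\le\cV_2\qquad\text{on }(0,T)\times\cX .
\]
In particular, if $\cU$ is bounded, the value function is the only viscosity solution that attains $g$ in the sense of \eqref{terminal}. If $\cU$ is unbounded, it is the only such solution that is bounded from below.
\end{theorem}

\begin{proof}
We use case (a) if $\cU$ is bounded and case (b) otherwise. Fix $(t,x)\in(0,T)\times\cX$ and $\epsilon>0$. Put $K=E(x)$ and $\eta=(T-t)/2$. In case (a), let $R$ bound the $L^2$ norms of all admissible controls. In case (b), take $C_1$ with $\cV_2\ge-C_1$, and choose $R\ge R_K$ such that
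\begin{equation}\label{Rchoice}
c_2R^2\ge\cV_2(t,x)+1+C_1+C_2T .
\end{equation}
By Proposition \ref{prop:compact}, the set $\cR=\cR(K,R,\eta)$ is compact for convergence in energy. Hence \eqref{terminal} and Theorem \ref{thm:cont} give a time $S\in[t+\eta,T)$ such that the weakly upper semicontinuous function
\[
f=\max\{\cV_1(S,\cdot)-\cV(S,\cdot),\ \cV(S,\cdot)-\cV_2(S,\cdot)\}-\epsilon
\]
is negative on $\cR$.

We construct a weakly continuous function $d\ge0$ on $\cX$ with $d=0$ on $\cR$ and $f<d$ everywhere. Take $K'$ with $\cR\subset\cX_{K'}$. Put $\mathcal C_0=\cR$, $\mathcal C_j=\cX_{K'+j}$ for $j\ge1$, and $d_0=0$. Suppose that $d_j\ge0$ is weakly continuous and that $f<d_j$ on $\mathcal C_j$. The set $\{y\in\mathcal C_{j+1}:f(y)\ge d_j(y)\}$ is compact in $\WW'$ and disjoint from $\mathcal C_j$, and $f$ is bounded above on it. So, for $k_j$ large enough, the function
\[
d_{j+1}=d_j+k_j\dist_{\WW'}(\cdot,\mathcal C_j)
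\]
exceeds $f$ on $\mathcal C_{j+1}$. The limit $d=\lim_jd_j$ equals $d_j$ on $\mathcal C_j$, and so it has the required properties.

Define
\[
g_1=\cV(S,\cdot)+\epsilon+d,\qquad g_2=\cV(S,\cdot)-\epsilon-d,
\]
and in case (b) replace $g_2$ by $\max(g_2,-C_1)$. These functions are weakly continuous, and in case (b) they are bounded below. They satisfy $\cV_1(S,\cdot)\le g_1$ and $g_2\le\cV_2(S,\cdot)$. Let $W_i$ be the value function with horizon $S$, running cost $l$ and terminal cost $g_i$. By Theorems \ref{thm:cont} and \ref{thm:exist}, $W_i$ is a viscosity solution that is weakly continuous on $[0,S]\times\cX$. In case (b) it is bounded below. Theorem \ref{thm:comp}, applied on $(0,S]$, gives
\[
\cV_1(t,x)\le W_1(t,x),\qquad W_2(t,x)\le\cV_2(t,x).
\]

By \eqref{RK}, every $1$-optimal control for $\cV(t,x)$ satisfies $X(S)\in\cR$. On $\cR$ we have $g_1=\cV(S,\cdot)+\epsilon$. Hence \eqref{split} gives $W_1(t,x)\le\cV(t,x)+\epsilon$.

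Every $1$-optimal control for $W_2(t,x)$ has $L^2$ norm at most $R$. In case (b) this follows from $W_2(t,x)\le\cV_2(t,x)$ and \eqref{Rchoice}. So again $X(S)\in\cR$, and on $\cR$ we have $g_2\ge\cV(S,\cdot)-\epsilon$. Theorem \ref{thm:dpp} gives $W_2(t,x)\ge\cV(t,x)-\epsilon$.

Thus $\cV_1(t,x)-\epsilon\le\cV(t,x)\le\cV_2(t,x)+\epsilon$, and $\epsilon$ was arbitrary. Finally, $\cV$ is itself a viscosity solution that satisfies \eqref{terminal}, by Theorems \ref{thm:cont} and \ref{thm:exist}, and it is bounded below in case (b). The last two assertions follow.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Abels} H. Abels, \emph{On a diffuse interface model for two-phase flows of viscous, incompressible fluids with matched densities}, Arch. Ration. Mech. Anal. 194 (2009), 463--506.

\bibitem{BCD} H. Bahouri, J.-Y. Chemin and R. Danchin, \emph{Fourier Analysis and Nonlinear Partial Differential Equations}, Springer, 2011.

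\bibitem{BB} J. W. Barrett and J. F. Blowey, \emph{Finite element approximation of the Cahn--Hilliard equation with concentration dependent mobility}, Math. Comp. 68 (1999), 487--517.

\bibitem{BLS} C. Bertucci, P.-L. Lions and P. E. Souganidis, \emph{Optimal control of the Dyson equation}, arXiv:2610.06460.

\bibitem{Boyer} F. Boyer, \emph{Mathematical study of multi-phase flow under shear through order parameter formulation}, Asymptot. Anal. 20 (1999), 175--212.

\bibitem{Brezis} H. Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.

\bibitem{CKT} G. Conforti, R. Kraaij and D. Tonon, \emph{Hamilton--Jacobi equations for controlled gradient flows: the comparison principle}, arXiv:2111.13258.

\bibitem{CGGG} M. Conti, P. Galimberti, S. Gatti and A. Giorgini, \emph{New results for the Cahn--Hilliard equation with non-degenerate mobility: well-posedness and longtime behavior}, arXiv:2410.22234.

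\bibitem{CIL} M. G. Crandall, H. Ishii and P.-L. Lions, \emph{Uniqueness of viscosity solutions of Hamilton--Jacobi equations revisited}, J. Math. Soc. Japan 39 (1987), 581--596.

\bibitem{CL} M. G. Crandall and P.-L. Lions, \emph{Viscosity solutions of Hamilton--Jacobi equations}, Trans. Amer. Math. Soc. 277 (1983), 1--42.

\bibitem{DL} F. Da Lio and O. Ley, \emph{Uniqueness results for second-order Bellman--Isaacs equations under quadratic growth assumptions and applications}, SIAM J. Control Optim. 45 (2006), 74--106.

\bibitem{DG} S. Dharmatti and Greeshma K, \emph{Pointwise tracking optimal control problem for Cahn Hilliard Navier Stokes system}, arXiv:2602.06447.

\bibitem{DP} S. Dharmatti and M. Perisetti, \emph{Viscosity solutions of Hamilton--Jacobi--Bellman equations for optimal control problem of local Cahn--Hilliard--Navier--Stokes system}, arXiv:2009.13085.

\bibitem{FK} J. Feng and M. Katsoulakis, \emph{A comparison principle for Hamilton--Jacobi equations related to controlled gradient flows in infinite dimensions}, Arch. Ration. Mech. Anal. 192 (2009), 275--310.

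\bibitem{FS} J. Feng and A. \'Swi\k{e}ch, \emph{Optimal control for a mixed flow of Hamiltonian and gradient type in space of probability measures}, Trans. Amer. Math. Soc. 365 (2013), 3987--4039.

\bibitem{GM} S. Gautam and M. T. Mohan, \emph{Optimal control of convective Brinkman--Forchheimer equations: dynamic programming equation and viscosity solutions}, arXiv:2505.07095.

\bibitem{GMT} A. Giorgini, A. Miranville and R. Temam, \emph{Uniqueness and regularity for the Navier--Stokes--Cahn--Hilliard system}, SIAM J. Math. Anal. 51 (2019), 2535--2574.

\bibitem{GSS1} F. Gozzi, S. S. Sritharan and A. \'Swi\k{e}ch, \emph{Viscosity solutions of dynamic-programming equations for the optimal control of the two-dimensional Navier--Stokes equations}, Arch. Ration. Mech. Anal. 163 (2002), 295--327.

\bibitem{GSS2} F. Gozzi, S. S. Sritharan and A. \'Swi\k{e}ch, \emph{Bellman equations associated to the optimal feedback control of stochastic Navier--Stokes equations}, Comm. Pure Appl. Math. 58 (2005), 671--700.

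\bibitem{HH} P. C. Hohenberg and B. I. Halperin, \emph{Theory of dynamic critical phenomena}, Rev. Mod. Phys. 49 (1977), 435--479.

\bibitem{Ishii} H. Ishii, \emph{Viscosity solutions for a class of Hamilton--Jacobi equations in Hilbert spaces}, J. Funct. Anal. 105 (1992), 301--341.

\bibitem{JK} J. Jiang and C. Keller, \emph{Viability for locally monotone evolution inclusions and lower semicontinuous solutions of Hamilton--Jacobi--Bellman equations in infinite dimensions}, ESAIM Control Optim. Calc. Var. 31 (2025), Paper No. 4.

\bibitem{Ozawa} T. Ozawa, \emph{On critical cases of Sobolev's inequalities}, J. Funct. Anal. 127 (1995), 259--269.

\bibitem{Shimano} K. Shimano, \emph{A class of Hamilton--Jacobi equations with unbounded coefficients in Hilbert spaces}, Appl. Math. Optim. 45 (2002), 75--98.

\bibitem{Tataru} D. Tataru, \emph{Viscosity solutions of Hamilton--Jacobi equations with unbounded nonlinear terms}, J. Math. Anal. Appl. 163 (1992), 345--392.

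\end{thebibliography}

\end{document}
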